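# The Communication Cost of Dissipativity-Based Hierarchical Co-Design for Linear Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many bits a subsystem must send to a coordinator that designs the interconnection of a networked system using dissipativity. The subsystems are linear, have unrestricted order, and have at most $n$ scalar port signals each. The design must succeed whenever quadratic supply rates of bounded conditioning certify some admissible interconnection with relative margin $\epsilon$. For fixed $n$, the worst-case cost is $\Theta(\epsilon^{-(n-3/2)})$ bits per subsystem when the local controllers are given. It is $\Theta(\epsilon^{-(n(n+1)/4-1)})$ bits when local state-feedback gains are designed as well. Both rates are attained with a single report from each subsystem, for networks of any size, provided that computation is not charged. The lower bounds hold for randomized protocols with arbitrarily many iterations, even when the admissible interconnection matrices form an affine set. Finally, we show that for $n\geq4$, reporting a list of supply rates to be combined by nonnegative multipliers cannot attain the first rate.

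## I. Introduction

Power networks, vehicle formations and supply chains are assembled from components whose detailed models are often held by different parties. Dissipativity theory suits such systems because a component of high order can be summarized by a quadratic supply rate on its few port signals [2]. A summary, however, discards information that the network designer may need. How much must a component disclose for the resulting design to be nearly as good as one based on all of its supply rates?

For a fixed interconnection, the search for compatible supply rates is convex. It can be distributed by iterating between the subsystems and a coordinator [3], and related iterations are used for controller synthesis [4]. Welikala, Song, Lin and Antsaklis [1] propose a hierarchy that avoids iteration and also designs the interconnection. Each subsystem first selects a local controller and one supply rate. A global linear matrix inequality (LMI) then rescales these supply rates and selects the interconnection matrix. Their conditions are sufficient, and they leave open what richer reports or repeated exchanges could achieve.

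Limits caused by restricted model information have been studied through competitive ratios for linear quadratic control [5]. Closer to our setting, Peng and Liu [6] identify the best stability certificate obtainable from a given reporting interface, and optimize over finite families of additional reports. The metric entropy of classes of linear systems goes back to Zames [7]. That approach approximates the entire transfer function, which no finite message can do when only a gain bound is known.

In optimization, communication lower bounds go back to [8], and reductions from set disjointness to linear feasibility appear in [9]. Our reduction follows this pattern. We also use the entropy bounds for convex sets and the cap-packing idea of Dudley [10] and Bronshtein [11]. These tools do not say which convex sets arise as the supply rates of a linear subsystem, with or without local feedback. That question decides the exponents, and to our knowledge they have not been determined before.

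**Contributions:** For linear subsystems of unrestricted order, a fixed port size $n$, and supply rates of bounded conditioning, we obtain the following.

1. We give non-iterative protocols that resolve margin $\epsilon$ with $O(\epsilon^{-(n-3/2)})$ bits per subsystem for fixed local controllers, and with $O(\epsilon^{-(n(n+1)/4-1)})$ bits for co-designed local state feedback. We do not bound their running time.
2. We prove matching lower bounds for all iterative randomized protocols. The hard networks have $O(\log(1/\epsilon))$ subsystems of order polynomial in $1/\epsilon$, and an affine set of general interconnection matrices. Hence iteration saves at most a constant factor in the worst case.
3. We show that lists of supply rates combined by nonnegative multipliers can need $\Omega(\epsilon^{-(\lfloor n^2/2\rfloor-1)/2})$ entries. We also show that selecting local controllers in advance causes a loss that no report can repair.

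**Organization:** Section II collects the tools and states the problem. Sections III and IV prove the upper and lower bounds, respectively. Section V examines two features of the hierarchy in [1], and Section VI concludes.

**Notations:** We write $\mathbb N_m=\{1,\dots,m\}$ and $\imath=\sqrt{-1}$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For Hermitian $\mathcal X$, we put $\mathcal X[\zeta]=\zeta^*\mathcal X\zeta$, summed over time if $\zeta$ is a finite sequence. With $n_u$ inputs and $n_y$ outputs, $n=n_u+n_y$ and $J=\mathrm{diag}(I_{n_u},-I_{n_y})$. Transfer matrices are functions of the unit delay $\lambda$. Asymptotic notation refers to $\epsilon\to0$, with constants depending only on $n_u$, $n_y$ and the number $\kappa$ in As. 1.

## II. Preliminaries

### A. Background Lemmas

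**Lemma 1** (Metric entropy [11]). Fix $k\geq1$ and $c>0$. Each of the following families can be partitioned into $2^{O(\delta^{-k/2})}$ classes of diameter at most $\delta$, with the implied constant depending on $k$ and $c$:

- (a) the convex $c$-Lipschitz functions from $[-1,1]^k$ to $[-c,c]$, in the uniform norm;
- (b) the nonempty convex subsets of a ball of radius $c$ in $\mathbb R^{k+1}$, in the Hausdorff distance.

**Lemma 2** (Dualization [12]). Let $\Pi$ be symmetric and nonsingular with exactly $k$ positive eigenvalues, and let $\mathcal V$ be a $k$-dimensional subspace. Then $\Pi$ is positive definite on $\mathcal V$ if and only if $\Pi^{-1}$ is negative definite on $\mathcal V^\perp$.

**Lemma 3** (Carathéodory–Schur [13]). Suppose the lower triangular block Toeplitz matrix formed from real matrices $H_0,\dots,H_{q-1}$ has norm at most one. Then these are the first Taylor coefficients of an analytic function on the unit disc that has real coefficients and norm at most one.

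**Lemma 4** (Set disjointness [14]). Two parties holding subsets of $\mathbb N_m$ must exchange $\Omega(m)$ bits to decide with probability $2/3$ whether the subsets intersect. This holds with shared randomness and any number of rounds.

### B. Dissipativity

Consider a subsystem with port input $u$, port output $y$ and local control input $v$:

$$x(t+1)=Ax(t)+Bv(t)+Eu(t),\qquad y(t)=Cx(t),\qquad v(t)=Kx(t).\tag{1}$$

Let $G(\lambda)$ be its closed-loop transfer matrix from $u$ to $y$.

**Definition 1.** For a real symmetric $\mathcal X=[\mathcal X^{kl}]_{k,l\in\mathbb N_2}$, the system (1) is *$\mathcal X$-dissipative* if some $P>0$ satisfies

$$P[(A+BK)x+Eu]-P[x]\leq\mathcal X[(u,Cx)]\quad\text{for all }(x,u).$$

It is *strictly* so if the inequality is strict for $(x,u)\neq0$.

**Lemma 5** (Kalman–Yakubovich–Popov [15]). Let $\mathcal X^{22}\leq0$. Then (1) is strictly $\mathcal X$-dissipative if and only if $A+BK$ is Schur stable and $\mathcal X[(u,G(\lambda)u)]>0$ for all $|\lambda|=1$ and all complex $u\neq0$.

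A Hermitian $\mathcal X$ with $\mathcal X^{11}>0$ and $\mathcal X^{22}<0$ can be written as

$$\mathcal X[(u,y)]=|R_1u|^2-|R_2y+R_3u|^2,\tag{2}$$

where $R_2=(-\mathcal X^{22})^{1/2}$, $R_3=-R_2^{-1}\mathcal X^{21}$ and $R_1=(\mathcal X^{11}+R_3^*R_3)^{1/2}$. The complex matrices on whose graphs $\mathcal X$ is nonnegative therefore form the compact convex set

$$\mathcal D(\mathcal X)=\{H:\|(R_2H+R_3)R_1^{-1}\|\leq1\}.$$

This set is closed under conjugation if $\mathcal X$ is real. It lies in the unit ball if $\mathcal X\leq J$, and it contains the ball of radius $1/2$ about zero if $\mathcal X\geq J-\frac12I$.

### C. Networked Systems and Design Protocols

As in [1, Sec. II-D], subsystems $\Sigma_i$, $i\in\mathbb N_N$, are connected through $(u,z)=M(y,w)$. Here $w$ is the disturbance, $z$ is the performance output, and $M$ must belong to a given set $\mathcal M$. The specification is $\mathcal Y$-dissipativity from $w$ to $z$. By adding storage functions, it is met if each $\Sigma_i$ is $\mathcal X_i$-dissipative and

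$$\sum_{i}\mathcal X_i[(u_i,y_i)]\leq\mathcal Y[(w,z)]\quad\text{for all }(y,w).\tag{3}$$

This is the inequality behind [1, Prop. 2], with the scalar multipliers absorbed into the $\mathcal X_i$.

**Assumption 1.** Every subsystem has the form (1), with at most $n_u$ port inputs, at most $n_y$ port outputs, and any order. A number $\kappa\geq2$ is fixed, and $\mathcal X\neq0$ is called *admissible* if $\mathcal X^{11}\geq\kappa^{-1}\|\mathcal X\|I$ and $-\mathcal X^{22}\geq\kappa^{-1}\|\mathcal X\|I$.

Admissibility quantifies the sign conditions imposed in [1].

**Definition 2.** A *design with margin $\epsilon$* consists of $M\in\mathcal M$, local gains $K_i$, and admissible $\mathcal X_i$ satisfying (3), such that each $\Sigma_i$ is strictly $(\mathcal X_i-\epsilon\|\mathcal X_i\|I)$-dissipative.

Each subsystem knows its own model, and a coordinator knows $\mathcal M$ and $\mathcal Y$. In a *protocol*, the coordinator repeatedly selects a subsystem, sends it any message, and receives one bit. Computation, shared randomness and the coordinator's messages are free. At the end, either the coordinator declares failure, or it selects $M\in\mathcal M$ and the subsystems select their gains. The *cost* is the worst-case number of bits sent by a subsystem.

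**Definition 3.** A protocol is *$\epsilon$-accurate* if, on every instance, the following hold with probability at least $2/3$:

- any design that it returns meets the specification;
- it returns a design if one with margin $\epsilon$ exists.

We consider two problems. In *Problem F*, the local controllers are fixed, so that we may take $B=0$. In *Problem C*, the local gains are co-designed without constraints. Their exponents will be

$$\alpha_F=n-\frac32,\qquad\alpha_C=\frac{n(n+1)}4-1.$$

## III. Non-Iterative Hierarchical Design

We call a protocol *non-iterative* if each subsystem sends one report that depends only on its own model and on $\epsilon$. Since both exponents increase with $n$, it suffices to describe the report of a subsystem with exactly $n_u$ inputs and $n_y$ outputs.

### A. Fixed Local Controllers

A frequency response is a curve in a space of real dimension $2n_un_y$. However, supply rates test its convex hull only in rank-one directions, which reduces the relevant dimension to $2n-3$.

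**Proposition 1.** Under As. 1, Problem F has a deterministic, non-iterative, $\epsilon$-accurate protocol of cost $O(\epsilon^{-\alpha_F})$.

*Proof.* Suppose the subsystem is strictly dissipative for an admissible $\mathcal X$. By Lm. 5, it is stable, and $|u|^2+2|u||y|-|y|^2/\kappa\geq0$ for $y=G(\lambda)u$ and $|\lambda|=1$. Hence $\|G(\lambda)\|\leq3\kappa$. A subsystem without these two properties reports this, and the coordinator declares failure.

For a nonempty compact set $\mathcal G$ of matrices of norm at most $3\kappa$, define

$$h_{\mathcal G}(u,\xi)=\max_{H\in\mathcal G}\mathrm{Re}\,\xi^*Hu,\qquad\mu_{\mathcal G}(\mathcal X)=\min_{H\in\mathcal G,\ |u|=1}\mathcal X[(u,Hu)].$$

Suppose that $|h_{\mathcal G}-h_{\mathcal G'}|\leq\delta|u||\xi|$ everywhere. Then, for unit $u$, each point of $\mathcal Gu$ is within $\delta$ of the convex hull of $\mathcal G'u$, and conversely. For admissible $\mathcal X$, the map $y\mapsto\mathcal X[(u,y)]$ is concave and is $8\kappa\|\mathcal X\|$-Lipschitz on $|y|\leq3\kappa$. Therefore

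$$|\mu_{\mathcal G}(\mathcal X)-\mu_{\mathcal G'}(\mathcal X)|\leq8\kappa\delta\|\mathcal X\|.\tag{4}$$

The function $h_{\mathcal G}$ is positively homogeneous in each argument, and is unchanged when both are multiplied by the same phase. We may thus assume that an entry of $u$ of largest modulus equals $1$, and that a largest of the $2n_y$ real coordinates of $\xi$ in absolute value equals $\pm1$. This gives $4n_un_y$ charts. On each of them, $|u|,|\xi|\geq1$ and the remaining coordinates form a vector $\theta\in[-1,1]^{2n-3}$.

On a chart, every function $\mathrm{Re}\,\xi^*Hu+2\kappa|\theta|^2$ is convex. So is their maximum $h_{\mathcal G}+2\kappa|\theta|^2$, which is also uniformly bounded and Lipschitz. The subsystem takes $\mathcal G=\{G(\lambda):|\lambda|=1\}$ and $\delta=\epsilon/(24\kappa)$, and reports the class of this function in Lm. 1(a) for each chart. This takes $O(\epsilon^{-(2n-3)/2})$ bits.

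The coordinator picks any sets $\mathcal G_i'$ that would produce the received reports. It looks for $M\in\mathcal M$ and admissible $\mathcal X_i$ satisfying (3) and $\mu_{\mathcal G_i'}(\mathcal X_i)\geq\epsilon\|\mathcal X_i\|/2$. By (4), every design with margin $\epsilon$ passes this test. Conversely, passing it gives $\mu_{\mathcal G_i}(\mathcal X_i)>0$, so Lm. 5 and (3) establish the specification. ∎

### B. Co-Designed Local Controllers

Here the subsystem describes the supply rates that it could enforce, and selects its gain last. We use the known convexity of state-feedback synthesis in the inverse multiplier [12].

**Proposition 2.** Under As. 1, Problem C has a deterministic, non-iterative, $\epsilon$-accurate protocol of cost $O(\epsilon^{-\alpha_C})$.

*Proof.* Let $\mathcal X$ have the inertia of $J$. Strict dissipativity says that $\mathrm{diag}(P,-P,\mathcal X)$ is positive definite on the subspace of vectors $(x,(A+BK)x+Eu,u,Cx)$. Put $Y=P^{-1}$, $L=KY$ and $W=\mathcal X^{-1}$. By Lm. 2, an equivalent condition is

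$$Y^{-1}\big[Y(A^\top a+C^\top b)+L^\top B^\top a\big]-Y[a]+W[(-E^\top a,b)]<0\quad\text{for all }(a,b)\neq0.\tag{5}$$

The left side is jointly convex and positively homogeneous in $(Y,L,W)$. Hence the symmetric $W$ for which (5) has a solution $Y>0$, $L$ form a convex cone $\mathcal W$. This cone is closed under subtracting positive semidefinite matrices.

Now let $\mathcal X$ be admissible with $\|\mathcal X\|=1$. Since $J\mathcal X+\mathcal XJ\geq2I/\kappa$, we have $\|W\|\leq\kappa$ and $JW+WJ\geq2W^2/\kappa\geq2I/\kappa$. Thus $n/\kappa\leq\langle J,W\rangle\leq n\kappa$, and $\hat W=W/\langle J,W\rangle$ has norm at most $\kappa^2/2$. Note that $\hat W$ does not depend on the scaling of $\mathcal X$.

For $\epsilon<1/\kappa$, the matrix $\mathcal X-\epsilon I$ has the inertia of $J$, and

$$(\mathcal X-\epsilon I)^{-1}-W=\epsilon\big(\mathcal X(\mathcal X-\epsilon I)\big)^{-1}\geq\tfrac\epsilon2I.$$

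So, if $\mathcal X$ can be enforced with margin $\epsilon$, then $\mathcal W$ contains the spectral-norm ball of radius $\rho=\epsilon/(2n\kappa)$ about $\hat W$.

Work in the hyperplane $\langle J,W\rangle=1$, whose dimension is $n(n+1)/2-1$. Let $\mathcal K$ be the set of points of $\mathcal W$ in this hyperplane with norm at most $\kappa^2$. The subsystem reports that $\mathcal K$ is empty, or reports its class in Lm. 1(b) with $\delta=\rho/3$. This takes $O(\epsilon^{-\alpha_C})$ bits.

The coordinator picks $\mathcal K'$ in the reported class. It accepts an admissible $\mathcal X$ if the closure of $\mathcal K'$ contains the relative ball of radius $2\rho/3$ about $\hat W$. By comparing support functions, every $\mathcal X$ enforceable with margin $\epsilon$ is accepted. For an accepted $\mathcal X$, the closure of $\mathcal K$ contains the relative ball of radius $\rho/3$ about $\hat W$, so $\hat W\in\mathcal K$ by convexity.

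Finally, the coordinator looks for $M\in\mathcal M$ and accepted $\mathcal X_i$ satisfying (3). Each subsystem receives its $\mathcal X_i$, solves (5), and sets $K=LY^{-1}$. ∎

**Remark 1.** In the data-driven setting of [1, Sec. IV], one gain and one storage function must serve all models consistent with the data. Imposing (5) for all these models preserves the properties of $\mathcal W$ used above, so Prop. 2 extends to that requirement. In both propositions, the coordinator's search is non-convex in general.

## IV. Lower Bounds for Iterative Hierarchical Design

We first reduce the lower bounds to finding many supply rates that a subsystem can satisfy or violate independently. We then construct the supply rates, and finally the subsystems.

### A. Reduction from Set Disjointness

**Definition 4.** Admissible matrices $\mathcal X_1,\dots,\mathcal X_m$ are *$\epsilon$-shattered* by subsystems $\Sigma_S$, $S\subseteq\mathbb N_m$, if the following hold.

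- (a) For $l\notin S$, some local gain makes $\Sigma_S$ strictly $(\mathcal X_l-\epsilon\|\mathcal X_l\|I)$-dissipative.
- (b) For $k\in S$, some finite port sequence $\zeta$ with $\mathcal X_k[\zeta]<0$ is a trajectory of $\Sigma_S$ from rest under every local gain.

**Proposition 3.** Let $\epsilon<1/4$, and suppose that $m$ matrices are $\epsilon$-shattered. Then every $\epsilon$-accurate protocol has cost $\Omega(m)$ on networks made of two of the $\Sigma_S$ and $\lceil\log_2m\rceil$ scalar unit delays. The set $\mathcal M$ can be affine and known to everyone, and the specification can be $L_2$-gain at most one.

*Proof.* Factor $\mathcal X_k$ as in (2). Let $M_k$ be the wiring

$$u=R_1^{-1}w,\qquad z=R_2y+R_3R_1^{-1}w,\tag{6}$$

for which $|w|^2-|z|^2=\mathcal X_k[(u,y)]$.

We parametrize $\mathcal M$ by $\theta\in\mathbb R^m$ with $\sum_k\theta_k=1$. Let $\beta_j$ be the sum of $\theta_k$ over those $k$ for which the $j$th binary digit of $k-1$ is one. The network has three kinds of decoupled channels, each with its own disturbance and performance output:

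- $\Sigma_{S_1}$ and $\Sigma_{S_2}$, each wired by $\sum_k\theta_kM_k$;
- for each $k$, a direct channel $z=(2\theta_k-1)w$;
- for each digit $j$, a unit delay wired by $u=\Gamma\beta_jw$ and $z=(1-\beta_j)y$.

Here $\Gamma$ is a large constant. The interconnection matrix is affine in $\theta$.

Suppose some $k$ lies outside $S_1\cup S_2$, and take $\theta$ to be the $k$th unit vector. Use $\mathcal X_k$ for the first two subsystems. For the $j$th delay, use $\mathrm{diag}(2,-1)$ if $\beta_j=0$, and $\mathrm{diag}(2,-1)/(2\Gamma^2)$ if $\beta_j=1$. Then (3) holds channel by channel, and this is a design with margin $\epsilon$.

Suppose instead that $S_1\cup S_2=\mathbb N_m$ and that some design meets the specification. The direct channels force $\theta\geq0$. The delays force $\Gamma\beta_j(1-\beta_j)\leq1$, so $\min(\beta_j,1-\beta_j)\leq2/\Gamma$. By a union bound over the digits, some $k$ has $\theta_k\geq1-2\lceil\log_2m\rceil/\Gamma$.

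This $k$ belongs to $S_1$ or $S_2$. Under $M_k$, the trajectory in Def. 4(b) has $\sum_t|z(t)|^2>\sum_t|w(t)|^2$. The signals $w$ and $z$ associated with this port trajectory depend continuously on $\theta$ near the $k$th unit vector. Since there are finitely many pairs $(S,k)$, one sufficiently large $\Gamma$ gives a contradiction in all cases.

An accurate protocol therefore decides whether the complements of $S_1$ and $S_2$ intersect. Two parties can simulate it by exchanging only the bits sent by the first two subsystems. The claim follows from Lm. 4. ∎

### B. Construction of the Supply Rates

A port trajectory acts on supply rates through its matrix $Z$ of second moments. For a sinusoid, $Z$ has rank at most two. For a transient that ends before the local controller can react, $Z$ can have full rank. This difference produces the two exponents.

For $0<r\leq1/4$, let $\mathcal Z$ be the set of real symmetric $Z\geq0$ such that

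$$\|Z\|_F=1,\qquad\langle J,Z\rangle=r,\qquad\begin{cases}\operatorname{rank}Z=2&\text{in Problem F},\\ Z>I/(2n)&\text{in Problem C}.\end{cases}$$

Then $\langle J-rZ,Z\rangle=0$ for $Z\in\mathcal Z$.

In Problem F, a *component* is a complex $n_y\times n_u$ matrix $H$, and $\mathcal L(H)$ is its graph. In Problem C, it is a real $n_y\times n_u$ matrix polynomial $H(\lambda)$ of degree less than $n$, and $\mathcal L(H)$ is the space of its $n$-step port trajectories from rest.

**Lemma 6.** There is $g>0$, depending only on $n$, with the following property. For each $Z\in\mathcal Z$, some component has $\mathcal L(H)=\mathrm{span}\{\zeta\}\oplus\mathcal L'$, where $\sum_t\mathrm{Re}\,\zeta(t)\zeta(t)^*=Z$ and

$$(J-rZ)[c\zeta+\zeta']\geq g|\zeta'|^2\quad\text{for all scalars }c\text{ and all }\zeta'\in\mathcal L'.\tag{7}$$

*Proof.* Put $\mathcal X=J-rZ$. In each problem, we choose coordinates $(a,b)=T(u,y)$ with $\mathcal X=T^\top JT$ and $\|T^{-1}\|=O(1)$. We then choose a map $\Theta:a\mapsto b$ with one singular value equal to one and the others uniformly smaller.

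*Problem F.* Use the coordinates in (2), and write $Z=\mathrm{Re}\,\zeta\zeta^*$. Then $(a,b)=T\zeta$ has $|a|=|b|>0$. Take $\Theta=ba^*/|a|^2$ and $H=R_2^{-1}(\Theta R_1-R_3)$.

*Problem C.* Write $Z^{1/2}\mathcal XZ^{1/2}=UJDU^\top$, where $U$ is orthogonal and $D=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. The $\sigma_j$ lie in $[3/(8n),5/4]$. The matrix $T=D^{1/2}U^\top Z^{-1/2}$ satisfies $\mathcal X=T^\top JT$ and $TZT^\top=D$. Since $\langle\mathcal X,Z\rangle=0$, the sums $\sum_{j\leq n_u}\sigma_j$ and $\sum_{i>n_u}\sigma_i$ have a common value $\bar\sigma$. Define the causal filter $\Theta$ by

$$b_i(t)=\bar\sigma^{-1}\sum_{j\leq n_u}\sqrt{\sigma_i\sigma_j}\;a_j(t-i+j),\qquad n_u<i\leq n.$$

Its transfer matrix has norm at most one on the closed unit disc.

On the horizon $t\in\mathbb N_n$, from rest, this filter is an orthogonal direct sum over integers $\tau$ of maps of rank at most one, taking $(a_j(j+\tau))_j$ to $(b_i(i+\tau))_i$. For $\tau=0$, the norm is one. For $\tau>0$ the row $i=n$ is absent, and for $\tau<0$ the column $j=1$ is absent. In those cases, the squared norm is at most $1-\min_j\sigma_j/\bar\sigma$.

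The top singular pair is $(a,b)(t)=\sqrt{\sigma_t}\,e_t$, where $e_t$ is the $t$th unit vector. Thus $\zeta(t)=\sqrt{\sigma_t}\,T^{-1}e_t$ has second moment $Z$.

To return to the ports, split $T^{-1}[I;\Theta(\lambda)]$ into its input block $V_1(\lambda)$ and output block $V_2(\lambda)$. For $|\lambda|\leq1$, the form $\mathcal X$ is nonnegative on the range of this matrix. Since $\mathcal X^{22}<0$, the block $V_1(\lambda)$ is invertible. Let $H$ consist of the first $n$ Taylor terms of $V_2V_1^{-1}$.

*Both problems.* The coordinate change maps $\mathcal L(H)$ onto the graph of $\Theta$. Let $\mathcal L'$ correspond to the inputs $a'$ orthogonal to the top singular vector. The left side of (7) then equals $|a'|^2-|\Theta a'|^2$. This is at least $g|\zeta'|^2$, by the singular value gap and the bound on $T^{-1}$. ∎

Since $J-rZ\leq J$, inequality (7) also shows that each component is a contraction on its horizon.

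**Lemma 7.** Let $\alpha$ be $\alpha_F$ or $\alpha_C$, according to the problem. For a suitable fixed $r$ and all small $\epsilon$, there are $m=\Theta(\epsilon^{-\alpha})$ matrices $Z_k\in\mathcal Z$, with components $H_k$ from Lm. 6, such that

$$J-rZ_l-4\epsilon I\ \text{ is nonnegative on }\mathcal L(H_k)\text{ whenever }l\neq k.\tag{8}$$

*Proof.* The positive semidefinite matrices of rank two form a manifold of dimension $2n-1$. Those of full rank form one of dimension $n(n+1)/2$. In these two cases, let $Z_0$ be the multiple of $e_1e_1^\top+e_ne_n^\top$ or of $\mathrm{diag}(I/n_u,I/n_y)$, respectively, with unit Frobenius norm.

At $Z_0$, the map $Z\mapsto(\|Z\|_F^2,\langle J,Z\rangle)$ has the value $(1,0)$. Its derivatives in the tangent directions $Z_0$ and $JZ_0$ are independent: the first is $(2,0)$, and the second has last entry $\operatorname{tr}Z_0>0$. Hence, for small $r$, the set $\mathcal Z$ contains a nonempty smooth manifold of dimension $2\alpha$.

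Fix such an $r\leq g/(7\sqrt n)$. We can choose $\Theta(\epsilon^{-\alpha})$ points of $\mathcal Z$ whose pairwise Frobenius distances $d$ satisfy $d^2\geq32\sqrt n\,\epsilon/r$.

Let $\zeta$ and $\mathcal L'$ belong to $Z_k$, and let $d=\|Z_k-Z_l\|_F\leq2$. We have $(Z_k-Z_l)[\zeta]=d^2/2$ and $|\zeta|^2=\operatorname{tr}Z_k\leq\sqrt n$. By (7),

$$\begin{aligned}(J-rZ_l)[c\zeta+\zeta']&\geq\tfrac12rd^2|c|^2-2rd\,n^{1/4}|c||\zeta'|+(g-2r)|\zeta'|^2\\&\geq\tfrac14rd^2|c|^2+(g-6r\sqrt n)|\zeta'|^2\\&\geq\tfrac14rd^2\big(|c|^2+|\zeta'|^2\big)\ \geq\ \frac{rd^2}{8\sqrt n}\,|c\zeta+\zeta'|^2.\end{aligned}$$

The last coefficient is at least $4\epsilon$. ∎

### C. Construction of the Subsystems

We place the components in separate frequency bands, using a variant of the classical peak functions of the disc algebra.

**Lemma 8.** Let $0<\eta<1$ and $\omega_k=\pi k/(m+1)$ for $k=\pm1,\dots,\pm m$. There are polynomials $\varphi_k$, of degree polynomial in $m/\eta$, with the following properties. They vanish at zero, and $\varphi_k$ and $\varphi_{-k}$ have conjugate coefficients. For each $|\lambda|=1$, some $k$ and some $s\in[0,1]$ satisfy

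$$|\varphi_k(\lambda)-s|+\sum_{l\neq k}|\varphi_l(\lambda)|\leq\frac{1-s}2+\eta.\tag{9}$$

At $\lambda=e^{-\imath\omega_k}$, this holds with that $k$ and $s=1$.

Consequently, suppose a convex set $\mathcal D$ contains the ball of radius $1/2$ about zero and matrices $H_l$ of norm at most one. Then $\sum_l\varphi_l(\lambda)H_l$ is within $\eta$ of $\mathcal D$ for $|\lambda|=1$.

*Proof.* Put $\gamma=16m(m+1)/\eta$ and

$$f(\lambda)=\lambda\exp\Big(-\gamma\big((1-\lambda)/2\big)^{1/8}\Big).$$

This function is analytic in the disc and continuous on its closure, and it has real Taylor coefficients.

On the circle, write $(1-\lambda)/2=\rho e^{\imath\psi}$ with $|\psi|\leq\pi/2$. Put $x=\gamma\rho^{1/8}\cos(\psi/8)\geq\gamma\rho/2$ and $s=e^{-x}$. Since $|\lambda-1|\leq x/4$ and $\tan(\pi/16)<1/4$,

$$|f(\lambda)-s|\leq xe^{-x}/2\leq(1-s)/2.$$

Among the points $e^{\imath\omega_l}\lambda$, all except one nearest to $1$ have $\rho\geq1/(2m+2)$. At those points, $|f|\leq e^{-4m/\eta}\leq\eta/(4m)$.

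The function $f$ is Hölder continuous with exponent $1/8$ and constant $O(\gamma)$. Thus a Fejér mean $\tilde f$ of degree polynomial in $m/\eta$ approximates it within $\eta/(4m)$. The polynomials $\varphi_k(\lambda)=\tilde f(e^{\imath\omega_k}\lambda)$ satisfy (9).

For the last claim, the sum is within $\eta$ of $sH_k+(1-s)H'$ for some $H'$ with $\|H'\|\leq1/2$. ∎

**Proposition 4.** Under As. 1, every $\epsilon$-accurate protocol has cost $\Omega(\epsilon^{-\alpha_F})$ in Problem F and $\Omega(\epsilon^{-\alpha_C})$ in Problem C. These bounds hold on the networks of Prop. 3, with subsystems of order polynomial in $1/\epsilon$.

*Proof.* Take $Z_k$, $H_k$ and the corresponding $\zeta_k=(u_k,y_k)$ from Lms. 6 and 7, with $\epsilon\leq1/16$. Define

$$\mathcal X_k=J-rZ_k-\epsilon I,\qquad\mathcal D_k=\mathcal D(J-rZ_k-4\epsilon I).$$

Each $\mathcal X_k$ is admissible, and

$$\langle\mathcal X_k,Z_k\rangle=-\epsilon\operatorname{tr}Z_k\leq-\epsilon.\tag{10}$$

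Each $\mathcal D_k$ lies in the unit ball and contains the ball of radius $1/2$. By Prop. 3, it suffices to shatter the $\mathcal X_k$.

Use Lm. 8 with $\eta$ a sufficiently small constant multiple of $\epsilon$. We have $\mathcal X_l-\epsilon\|\mathcal X_l\|I\geq J-rZ_l-3\epsilon I$. Hence, by Lm. 5, a stable closed loop satisfies Def. 4(a) for $l$ whenever its frequency response stays within $O(\eta)$ of $\mathcal D_l$.

*Problem F.* Let $\Sigma_S$ be a shift-register realization of

$$G_S(\lambda)=\sum_{k\in S}\big(\varphi_k(\lambda)H_k+\varphi_{-k}(\lambda)\bar H_k\big).\tag{11}$$

This polynomial has real coefficients and vanishes at zero.

If $l\notin S$, then (8) places all the matrices $H_k$ and $\bar H_k$ in (11) in $\mathcal D_l$. So Lm. 8 gives (a).

If $k\in S$, apply the input $\mathrm{Re}(u_ke^{\imath\omega_kt})$. By (9), the mean supply after a finite transient is $\frac12\langle\mathcal X_k,Z_k\rangle+O(\eta)$. This is negative by (10), so a long enough horizon gives (b).

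*Problem C.* Put $\phi_k=\varphi_k+\varphi_{-k}$, and let $\Lambda$ be a large multiple of $2(m+1)$. Define $\Sigma_S$ by

$$y=\sum_{k\in S}\phi_k(\lambda)H_k(\lambda^\Lambda)\,u+\lambda^{n\Lambda}v.\tag{12}$$

Its state stores the last $n\Lambda$ values of $v$ and sufficiently many past values of $u$.

Let $l\notin S$ and $k\in S$. By (8), (2) and Lm. 3, $H_k$ extends to an analytic function with real coefficients, the same first $n$ coefficients, and values in $\mathcal D_l$. Its Fejér mean of degree $\lceil n^2/\eta\rceil$ also has values in $\mathcal D_l$, by convexity. Restoring the first $n$ coefficients changes this mean by at most $\eta$. Call the resulting polynomial $H_{kl}$, and set

$$v=\sum_{k\in S}\phi_k(\lambda)\,\lambda^{-n\Lambda}\big(H_{kl}(\lambda^\Lambda)-H_k(\lambda^\Lambda)\big)u.$$

This is a polynomial in $\lambda$ without constant term, so it is a static feedback from the stored values of $u$. The closed-loop state matrix is nilpotent, and the transfer matrix is $\sum_{k\in S}\phi_k(\lambda)H_{kl}(\lambda^\Lambda)$. By Lm. 8, it stays within $O(\eta)$ of $\mathcal D_l$. This gives (a).

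Now let $k\in S$. From rest, $v$ has no effect on $y(t)$ for $0\leq t<n\Lambda$. Divide this horizon into $n$ blocks of length $\Lambda$, and apply $u(t)=u_k(j)\cos\omega_kt$ on the $j$th block.

Because $\omega_k\Lambda$ is a multiple of $2\pi$, each filter $H_{k'}(\lambda^\Lambda)$ acts on the block amplitudes as $H_{k'}$ acts on an $n$-step sequence. By (9), the output on block $j$ is therefore $y_k(j)\cos\omega_kt+O(\eta)$, except during its first $\deg\varphi_k$ steps. The total supply is

$$\frac\Lambda2\big(\langle\mathcal X_k,Z_k\rangle+O(\eta)\big)+e.$$

The error $e$ comes from the exceptional steps, and is bounded by a polynomial in $m/\eta$ independent of $\Lambda$. By (10), the total is negative for a suitable $\Lambda$ polynomial in $1/\epsilon$. This gives (b).

All register lengths used above are polynomial in $1/\epsilon$. ∎

**Corollary 1.** Under As. 1, the least cost of an $\epsilon$-accurate protocol is $\Theta(\epsilon^{-(n-3/2)})$ in Problem F and $\Theta(\epsilon^{-(n(n+1)/4-1)})$ in Problem C. Deterministic non-iterative protocols attain both orders.

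*Proof.* Combine Props. 1, 2 and 4. ∎

For single-input single-output ports, both exponents are $1/2$. For two inputs and two outputs, they are $5/2$ and $4$.

**Remark 2.** The infeasible networks in Prop. 3 violate the gain specification itself. Therefore, the lower bounds also apply to protocols that justify their designs by dynamic multipliers or any other method. In (12), dynamic or nonlinear local controllers would not help either.

**Remark 3.** The lower bounds need subsystems whose order is large compared with their port size, as permitted in [1, Sec. II-D]. They do not cover the special class of [1, Sec. III], where the port input has the dimension of the state.

## V. Application to Supply-Rate-Based Hierarchical Design

Corollary 1 supports the choice of a non-iterative architecture in [1]. We now show that two other features of that architecture are restrictive when it is applied to the subsystems of As. 1.

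### A. Reporting Supply Rates

A direct extension of [1] lets a subsystem report several supply rates and gives each its own multiplier. Call a list $\mathcal X_1,\dots,\mathcal X_m$ *$\epsilon$-complete* for a subsystem with $B=0$ if the following hold:

- the subsystem is dissipative for every entry;
- every admissible $\mathcal X$ that it satisfies with margin $\epsilon$ obeys $\mathcal X\geq\sum_kp_k\mathcal X_k$ for some $p_k\geq0$.

This property is necessary for the extension to be $\epsilon$-accurate. Indeed, for the wiring (6) built from $\mathcal X$ and the unit gain specification, inequality (3) is exactly $\sum_kp_k\mathcal X_k\leq\mathcal X$.

**Proposition 5.** Under As. 1, for every small $\epsilon$, some subsystem with $B=0$ has only $\epsilon$-complete lists of length $\Omega(\epsilon^{-(\lfloor n^2/2\rfloor-1)/2})$. This exponent exceeds $\alpha_F$ for $n\geq4$.

*Proof.* Let $q=\lceil n/2\rceil$. Choose unit vectors $\zeta_1,\dots,\zeta_q\in\mathbb C^n$ with $J[\zeta_j]=0$ such that their real and imaginary parts span $\mathbb R^n$, and $\zeta_i^*J\zeta_j\neq0$ for $i\neq j$. The unit null vectors form a connected real-analytic manifold. Each requirement holds for some choice, because the real null vectors span $\mathbb R^n$. So a generic choice meets them all.

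The matrices $\mathrm{Re}\,\zeta_j\zeta_j^*$ are linearly independent. Otherwise, the range of one would lie in the sum of the ranges of the others, whose dimension is at most $2(q-1)<n$.

*A manifold of tight supply rates.* Put $Q_j=J-\frac14(I-\zeta_j\zeta_j^*)$. At $(\mathcal X,\tau)=(J,1)$, the smallest eigenvalue of $\mathcal X-\tau Q_j$ is zero and simple. Its first two derivatives in $\tau$ there are $0$ and $-8$. Its local maximum over $\tau$ is thus a smooth function of $\mathcal X$ near $J$, with gradient $\mathrm{Re}\,\zeta_j\zeta_j^*$ at $J$.

These gradients are independent and orthogonal to $J$. Setting the $q$ maxima to zero and imposing $\langle J,\mathcal X\rangle=n$ therefore defines a manifold $\mathcal N$ near $J$, of dimension

$$n(n+1)/2-q-1=\lfloor n^2/2\rfloor-1.$$

For $\mathcal X\in\mathcal N$, there are numbers $\tau_j$ near $1$ and unit vectors $\xi_j$ near $\zeta_j$ with

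$$\mathcal X\geq\tau_jQ_j,\qquad\mathcal X\xi_j=\tau_jQ_j\xi_j,\qquad Q_j[\xi_j]=0.\tag{13}$$

*The subsystem.* Let $\eta$ be a small constant multiple of $\epsilon$. Apply (11) to a finite $\eta$-net of $\bigcup_j\mathcal D(Q_j)$, a set contained in the unit ball. By (13), this net lies in $\mathcal D(\mathcal X)$ for every $\mathcal X\in\mathcal N$. By Lms. 8 and 5, the resulting subsystem satisfies $\mathcal X+3\epsilon I$ with margin $\epsilon$.

Take an $\epsilon$-complete list, and normalize its nonzero entries to have norm one. Each entry $\mathcal X'$ is nonnegative on the graph of every frequency response value, as sinusoidal inputs show. Moreover, by (2) and a rank-one contraction, every $\zeta$ with $Q_j[\zeta]\geq0$ lies on the graph of a member of $\mathcal D(Q_j)$. Thus (9) gives $\mathcal X'[\zeta]\geq-\epsilon|\zeta|^2$ for all such $\zeta$. Since $Q_j^{11}\geq\frac34I$, the S-lemma [16] yields

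$$\mathcal X'+\epsilon I\geq\tau_j'Q_j\quad\text{with }0\leq\tau_j'=O(1).\tag{14}$$

*Counting the entries.* Fix $\mathcal X\in\mathcal N$, and write $\sum_kp_k\mathcal X_k\leq\mathcal X+3\epsilon I$. Evaluating on a negative eigenvector of $J$ gives $\sum_kp_k\geq1/2$. Evaluating on the $\xi_j$ then shows that some entry $\mathcal X'$ has $\sum_j\mathcal X'[\xi_j]\leq6q\epsilon$. Each term is at least $-\epsilon$, so each is $O(\epsilon)$.

By (14), the bounded positive semidefinite matrix $\mathcal X'+\epsilon I-\tau_j'Q_j$ has quadratic form $O(\epsilon)$ at $\xi_j$. It therefore maps $\xi_j$ to a vector of norm $O(\sqrt\epsilon)$. With $c_j=\tau_j'/\tau_j$, (13) gives

$$\mathcal X'\xi_j=c_j\mathcal X\xi_j+O(\sqrt\epsilon).$$

Symmetry yields $(c_i-c_j)\,\xi_i^*\mathcal X\xi_j=O(\sqrt\epsilon)$, so the $c_j$ agree up to $O(\sqrt\epsilon)$. The matrices are real, and the real and imaginary parts of the $\xi_j$ span $\mathbb R^n$ uniformly. Hence $\mathcal X'=c_1\mathcal X+O(\sqrt\epsilon)$.

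Since $\|\mathcal X'\|=1$ and $\langle J,\mathcal X\rangle=n$, one entry can play this role only for a subset of $\mathcal N$ of diameter $O(\sqrt\epsilon)$. Covering $\mathcal N$ requires the claimed number of entries. ∎

### B. Selecting Local Controllers First

**Proposition 6.** Let $\kappa\geq3$. There are a single-input single-output subsystem and $\epsilon_0>0$ with the following property. For $\epsilon\leq\epsilon_0$, no protocol that selects the local gain without information about the interconnection is $\epsilon$-accurate, whatever its cost.

*Proof.* Let $y(t)=u(t-1)+v(t-1)$, with a state that stores sufficiently many past inputs. Every closed loop has $G(\lambda)=\lambda+O(\lambda^2)$. Every real polynomial of this form, up to a degree set by the register length, is attainable.

Consider the admissible supply rates $1.7^2u^2-(y\mp u)^2$ and their wirings (6). The two-step Toeplitz matrix of $G\mp1$ has norm $(1+\sqrt5)/2<1.7$. By Lm. 3 and the polynomial approximation in Prop. 4, each wiring admits a design with positive margin.

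A gain that met both specifications would give a stable $G$ with $|\mathrm{Re}\,G|\leq0.7$ on the unit circle. Then

$$1=G'(0)=\frac1\pi\int_0^{2\pi}\mathrm{Re}\,G(e^{\imath\omega})\cos\omega\,d\omega\leq\frac{2.8}\pi<1,$$

which is impossible. A gain selected in advance thus fails on one of the two wirings with probability at least $1/2$. ∎

## VI. Conclusion

For linear subsystems of unrestricted order, with a fixed port size and supply rates of bounded conditioning, we determined the worst-case communication cost of dissipativity-based co-design up to constant factors. The exponent grows linearly with the port size when local controllers are fixed, and quadratically when local state feedback is co-designed. One report per subsystem is optimal in both cases, provided that local gains are selected after the global stage. We have not determined the exact exponent for lists of supply rates, or the cost when the coordinator must run in polynomial time.

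## References

[1] S. Welikala, Z. Song, H. Lin, and P. J. Antsaklis, "Model-based and data-driven hierarchical control and topology co-design for robust networked systems," arXiv:2606.11596, 2026.

[2] M. Arcak, C. Meissen, and A. Packard, *Networks of Dissipative Systems*. Springer, 2016.

[3] C. Meissen, L. Lessard, M. Arcak, and A. Packard, "Compositional performance certification of interconnected systems using ADMM," *Automatica*, vol. 61, 2015.

[4] I. Jang and L. J. Bridgeman, "Consensus-based multi-objective controller synthesis," arXiv:2603.29959, 2026.

[5] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[6] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

[7] G. Zames, "On the metric complexity of causal linear systems: ε-entropy and ε-dimension for continuous time," *IEEE Trans. Autom. Control*, vol. 24, 1979.

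[8] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[9] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[10] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[11] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.

[12] C. Scherer and S. Weiland, *Linear Matrix Inequalities in Control*. Lecture notes, Dutch Institute of Systems and Control, 2000.

[13] C. Foias and A. E. Frazho, *The Commutant Lifting Approach to Interpolation Problems*. Birkhäuser, 1990.

[14] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, vol. 106, 1992.

[15] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems Control Lett.*, vol. 28, 1996.

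[16] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, vol. 49, 2007.
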